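# Semicoercive variational hemivariational inequalities: a short existence proof from Brouwer's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the existence theorem of Goeleven and Théra for variational hemivariational inequalities in a Hilbert space compactly embedded in $L^2$. The bilinear form is semicoercive, its symmetric part has a finite-dimensional kernel, the superpotential is Lipschitz, and a strict recession inequality holds on that kernel. No truncated or regularized problem is solved, and no calculus of generalized gradients is used. If there were no solution, finitely many test functions would rule out every candidate, and their convex hull would have a continuous self-map without a fixed point. The argument also works under a weaker recession condition.

**Keywords:** hemivariational inequality, semicoercive form, recession function, Brouwer's theorem.

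## 1. Introduction

Hemivariational inequalities, which are due to Panagiotopoulos [14], describe the equilibria of mechanical systems whose energy is neither convex nor smooth. When the system admits rigid motions, its bilinear form is only semicoercive, and solvability depends on the load. Goeleven and Théra [12, Theorem 1] gave a sufficient condition in terms of recession functions. Our purpose is to prove their theorem, in full generality, by a simpler argument.

Let $\Omega$ be a bounded open subset of a Euclidean space, $V$ a real separable Hilbert space compactly embedded in $L^2(\Omega)$, and $f\in V^*$. For a continuous bilinear form $a$ on $V$, not necessarily symmetric, write $\langle Au,v\rangle=a(u,v)$ and $N:=\operatorname{Ker}(A+A^*)$. The following hypotheses are in force throughout.

$(\mathcal H_1)$ There is $c>0$ such that $a(u,u)\ge c\|u\|^2$ for all $u\in N^\perp$.

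$(\mathcal H_2)$ $N$ has finite dimension.

$(\mathcal H_3)$ $\Phi:V\to(-\infty,+\infty]$ is convex and lower semicontinuous, and $\Phi(0)=0$.

$(\mathcal H_4)$ $j:\mathbb R\to\mathbb R$ is Lipschitz with constant $k$.

The further hypothesis $j(0)\in L^1(\Omega)$ of [12] holds automatically. For $z\in N$ and $u\in V$ we have $a(z,u)+a(u,z)=0$, hence $a(u+z,u+z)=a(u,u)$. Thus $(\mathcal H_1)$ gives

$$a(u,u)\ge c\,\operatorname{dist}(u,N)^2,\qquad \forall u\in V. \tag{1}$$

The Clarke derivative of $j$ is

$$j^o(s,d):=\limsup_{x\to s,\ t\downarrow0}\frac{j(x+td)-j(x)}{t}.$$

Its standard properties [7] can be read off directly in one variable. Let $\underline\beta(s)$ and $\overline\beta(s)$ be the lower and upper limits of the slope $(j(y)-j(x))/(y-x)$ as $x,y\to s$ with $x\ne y$. Both lie in $[-k,k]$. Put $d^\pm:=\max\{\pm d,0\}$.

**Lemma 1** *We have*

$$j^o(s,d)=\overline\beta(s)\,d^+-\underline\beta(s)\,d^-=\max\{\underline\beta(s)d,\ \overline\beta(s)d\}. \tag{2}$$

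*In particular, $j^o(s,\cdot)$ is convex, positively homogeneous and $k$-Lipschitz. Moreover, $j^o$ is upper semicontinuous on $\mathbb R^2$.*

**Proof.** For $d\neq0$, the quotient defining $j^o$ is $d$ times the slope between $x$ and $x+td$, and every pair of distinct points near $s$ arises in this way. This gives (2). If $\overline\beta(s)<r$, all slopes in some open interval around $s$ are below $r$, so $\overline\beta\le r$ on that interval. Hence $\overline\beta$ is upper semicontinuous. The same holds for $-\underline\beta$, and then for $j^o$ by (2). □

Let $D:=\{v\in V\mid\Phi(v)<+\infty\}$. Problem $(\mathcal P)$ asks for $u\in D$ such that

$$a(u,v-u)+\int_\Omega j^o(u,v-u)\,d\Omega+\Phi(v)-\Phi(u)\ge\langle f,v-u\rangle,\qquad\forall v\in V.$$

By Lemma 1, the integrand is measurable and bounded in absolute value by $k|v-u|$. For $u\in V$ and $v\in D$, set

$$g(u,v):=a(u,u-v)-\int_\Omega j^o(u,v-u)\,d\Omega+\Phi(u)-\Phi(v)-\langle f,u-v\rangle,$$

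$$F(v):=\{u\in V\mid g(u,v)\le0\}\subset D.$$

Test functions outside $D$ impose no condition, so the solution set of $(\mathcal P)$ is $\bigcap_{v\in D}F(v)$. For $u\in D$, the function $g(u,\cdot)$ is concave on $D$ and $g(u,u)=0$.

**Lemma 2** *For each $v\in D$, the set $F(v)$ is sequentially weakly closed.*

**Proof.** Let $u_n\in F(v)$ converge weakly to $u$. By the compact embedding, we may assume that $u_n\to u$ in $L^1(\Omega)$ and almost everywhere. Apply Fatou's lemma to the nonnegative functions $k|v-u_n|-j^o(u_n,v-u_n)$. Since $j^o$ is upper semicontinuous, we get

$$\limsup_{n\to\infty}\int_\Omega j^o(u_n,v-u_n)\,d\Omega\le\int_\Omega j^o(u,v-u)\,d\Omega .$$

By (1) and $(\mathcal H_3)$, the sum of the other terms of $g(\cdot,v)$ is convex and lower semicontinuous, hence weakly lower semicontinuous. Therefore $g(u,v)\le\liminf g(u_n,v)\le0$. □

**Definition 1** ([12]) *The recession functions of the problem are*

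$$\{J^o\}_\infty(w):=\liminf_{t\to+\infty,\ v\to w}\int_\Omega-j^o(tv,-v)\,d\Omega,\qquad \Phi_\infty(w):=\lim_{t\to+\infty}\frac{\Phi(tw)}t,$$

*where $v\to w$ in the norm of $V$.*

The first is finite by Lemma 1. The second exists because $(\mathcal H_3)$ makes $\Phi(tw)/t$ nondecreasing in $t>0$. The theorem of Goeleven and Théra says that, under $(\mathcal H_1)$–$(\mathcal H_4)$, Problem $(\mathcal P)$ is solvable whenever

$$\{J^o\}_\infty(w)+\Phi_\infty(w)>\langle f,w\rangle,\qquad\forall w\in N\setminus\{0\}. \tag{3}$$

Their proof first solves an auxiliary problem on each ball by Ky Fan's inequality. That problem involves the Clarke derivative of $u\mapsto\int_\Omega j(u)\,d\Omega$, and theorems of Clarke and Chang are needed to return to $\int_\Omega j^o\,d\Omega$. A recession estimate then shows that one of the truncated solutions is interior to its ball, and a last argument shows that it solves $(\mathcal P)$.

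Among later treatments of related problems, Costea and Lupu [8] and Rădulescu and Repovš [16] use the KKM principle on bounded sets and again exhaust the space by balls. Ovcharova and Gwinner [13] combine a recession estimate with an existence theorem for pseudomonotone bifunctions. They also survey the approaches through abstract equilibrium problems [4, 5] and through regularization [6]. Our comparison of proofs is with [8, 12, 13, 16]; we have not examined the full texts of [4–6].

The simplification here comes from one observation. The recession estimate uses only the test function $v=0$, so it bounds the whole set $F(0)$. Consequently the auxiliary functional, its calculus, the truncated problems and the passage from an interior solution to a global one can all be dropped. Besides Fatou's lemma and the weak lower semicontinuity of lower semicontinuous convex functions, we use two textbook facts:

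- closed balls of $V$ are compact and metrizable in the weak topology;
- a continuous self-map of a nonempty compact convex set in a finite-dimensional space has a fixed point (Brouwer).

The individual devices are classical, and we prove each where it is used. That one compact set $F(v)$ is enough is an idea of Fan [10], developed by Brézis, Nirenberg and Stampacchia [2]. The map to which we apply Brouwer's theorem follows Browder [3] and Dugundji and Granas [9]. The semicontinuity of the integral in Lemma 2 is known from Panagiotopoulos, Fundo and Rădulescu [15]. The recession estimate is that of [11, 12], and [13] traces the method to Stampacchia, Hess and Schatzman.

## 2. A necessary condition for solvability

This section serves only to measure how sharp the sufficient conditions are. It is not used in the proof of Theorem 1. Put $\beta_-:=\inf\underline\beta$ and $\beta_+:=\sup\overline\beta$. The following is a variant of [12, Proposition 3].

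**Proposition 1** *Under $(\mathcal H_1)$–$(\mathcal H_4)$, every solution $u$ of $(\mathcal P)$ satisfies*

$$a(u,w)+\int_\Omega(\beta_+w^+-\beta_-w^-)\,d\Omega+\Phi_\infty(w)\ge\langle f,w\rangle,\qquad\forall w\in V. \tag{4}$$

**Proof.** Take $v=tw$ in $(\mathcal P)$, divide by $t$ and let $t\to+\infty$. By Lemma 1, $j^o(u,tw-u)/t\le\beta_+w^+-\beta_-w^-+k|u|/t$, and (4) follows. □

## 3. Sufficient conditions for solvability

**Theorem 1** (Goeleven and Théra [12]) *If $(\mathcal H_1)$–$(\mathcal H_4)$ and (3) hold, then $(\mathcal P)$ has a solution.*

**Proof.** *Part 1: $F(0)$ is bounded.* Suppose that $u_n\in F(0)$ and $t_n:=\|u_n\|\to\infty$, and put $w_n:=u_n/t_n$. Dividing $g(u_n,0)\le0$ by $t_n$ gives

$$t_n\,a(w_n,w_n)+\int_\Omega-j^o(t_nw_n,-w_n)\,d\Omega+\frac{\Phi(t_nw_n)}{t_n}\le\langle f,w_n\rangle. \tag{5}$$

For each $s>0$ and all large $n$, the third term is at least $\Phi(sw_n)/s$. It is therefore bounded below, because lower semicontinuity at $0$ gives $\Phi\ge-1$ on a sphere of small radius $s$. The second term and the right-hand side are bounded. Hence $t_na(w_n,w_n)$ is bounded above, and (1) yields $\operatorname{dist}(w_n,N)\to0$. As $N$ has finite dimension, a subsequence of $(w_n)$ converges in norm to a unit vector $w\in N$.

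Discard the first term of (5), which is nonnegative, and take lower limits along this subsequence:

$$\{J^o\}_\infty(w)+\frac{\Phi(sw)}s\le\langle f,w\rangle,\qquad\forall s>0.$$

Letting $s\to+\infty$ contradicts (3).

*Part 2: reduction to finitely many test functions.* By Part 1 and Lemma 2, the sets $F(0)\cap F(v)$, $v\in D$, are bounded and sequentially weakly closed, hence weakly compact. Suppose that $(\mathcal P)$ has no solution. Then their intersection is empty, so there are $v_0=0,v_1,\dots,v_m\in D$ with

$$F(v_0)\cap\dots\cap F(v_m)=\emptyset. \tag{6}$$

*Part 3: a map without a fixed point.* The set $F(v_i)$ is norm closed and contains $v_i$. Thus $\delta_i(u):=\operatorname{dist}(u,F(v_i))$ is continuous, and it is positive exactly when $g(u,v_i)>0$. By (6), the $\delta_i$ have no common zero. Hence

$$T(u):=\frac{\sum_i\delta_i(u)\,v_i}{\sum_i\delta_i(u)}$$

is a continuous self-map of the polytope $C:=\operatorname{conv}\{v_0,\dots,v_m\}\subset D$. For every $u\in C$, concavity gives

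$$g(u,T(u))\ge\frac{\sum_i\delta_i(u)\,g(u,v_i)}{\sum_i\delta_i(u)}>0=g(u,u).$$

So $T$ has no fixed point, contrary to Brouwer's theorem. □

Parts 2 and 3 need only that some finite intersection of the sets $F(v)$ be bounded. This allows (3) to be weakened. For $j=0$ in finite dimension, related conditions involving a point of $D$ appear in [1].

**Corollary 1** *Assume $(\mathcal H_1)$–$(\mathcal H_4)$. Problem $(\mathcal P)$ has a solution if, for each $w\in N\setminus\{0\}$, there is $y\in D$ such that*

$$a(y,w)+\{J^o\}_\infty(w)+\Phi_\infty(w)>\langle f,w\rangle. \tag{7}$$

**Proof.** The function $\Lambda:=\{J^o\}_\infty+\Phi_\infty-\langle f,\cdot\rangle$ is lower semicontinuous, since its first term is a lower limit over neighbourhoods and its second is a supremum of lower semicontinuous functions. The open sets $\{w\mid a(y,w)+\Lambda(w)>0\}$, $y\in D$, cover the compact unit sphere of $N$. Let $y_1,\dots,y_p$ give a finite subcover, and put $S:=F(0)\cap F(y_1)\cap\dots\cap F(y_p)$.

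Suppose that $S$ is unbounded. Part 1 uses (3) only in its last line. It therefore provides $u_n=t_nw_n\in S$ with $t_n\to\infty$, $w_n\to w\in N$, $\|w\|=1$, and its estimates show that

$$\liminf_{n\to\infty} g(u_n,0)/t_n\ge\Lambda(w).$$

Because $j^o(s,\cdot)$ is $k$-Lipschitz, we also have

$$0\ge g(u_n,y_i)=g(u_n,0)-a(u_n,y_i)+O(1).$$

Dividing by $t_n$ gives $\Lambda(w)\le a(w,y_i)=-a(y_i,w)$ for every $i$, contrary to the choice of the $y_i$. So $S$ is bounded. Parts 2 and 3 now apply with $S$ in place of $F(0)$ and with the $y_i$ included among the test functions in (6). □

**Remark 1** (i) Condition (3) is the case $y=0$ of (7), and it is strictly stronger. Let $j=0$ and $\Phi=0$. Identifying $V^*$ with $V$, let $A$ be a quarter turn on a plane and the identity on its orthogonal complement. Then (3) fails for every $f$, while (7) holds for every $f$.

(ii) Suppose that $\underline\beta(s)\to\beta_+$ as $s\to+\infty$ and $\overline\beta(s)\to\beta_-$ as $s\to-\infty$. If $t_n\to\infty$ and $v_n\to w$ in $V$, then (2) gives

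$$\int_\Omega-j^o(t_nv_n,-v_n)\,d\Omega=\int_\Omega\big(\underline\beta(t_nv_n)w^+-\overline\beta(t_nv_n)w^-\big)\,d\Omega+o(1).$$

Dominated convergence, along subsequences on which $v_n\to w$ almost everywhere, shows that

$$\{J^o\}_\infty(w)=\int_\Omega(\beta_+w^+-\beta_-w^-)\,d\Omega.$$

In this case, Proposition 1 shows that the hypothesis of Corollary 1 becomes necessary for solvability when $>$ is replaced by $\ge$.
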